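# Ordinal maximin share allocations for any number of item types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of indivisible items of $d\ge 2$ types among $n$ agents with arbitrary monotone valuations (or costs). We show that goods can always be allocated so that every agent receives her 1-out-of-$(n+d-1)$ maximin share, and that $n+d-1$ is optimal for every $n\ge2$. For chores we obtain the 1-out-of-$(n-d+1)$ share whenever $n\ge d$, which is optimal for $n\ge 2d-2$. For fixed $d$, both allocations can be computed in time polynomial in the numbers of agents and items.

For goods, the same guarantee is attained by an EFX partial allocation supported by prices and nearly equal budgets. This gives a version of Budish's approximate competitive equilibrium that never exceeds the supply. We also determine the optimal approximation of the ordinary maximin share for subadditive agents in two settings. It is $2$ for chores when $n\ge 2d-2$. It is $1/2$ for goods when $d=2$ and $n\ge2$, or when $n$ is large in terms of $d$.

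## 1 Introduction

Many allocation problems involve a large number of items but only a few kinds of them, such as seats in courses or shifts in a roster. We consider $m$ indivisible items that fall into $d$ *types*, with items of one type being interchangeable. They are to be divided among a set $N$ of $n$ agents. The items are either all *goods* or all *chores*, and we assume only that preferences are monotone. In particular, types may be complements.

Our benchmark is the *maximin share* (MMS) of Budish [8]. For goods, the *1-out-of-$k$ MMS* of agent $i$ is

$$\mathrm{MMS}_i^k:=\max_{(X_1,\dots,X_k)}\ \min_{\ell\le k}\ v_i(X_\ell),$$

where the maximum is over partitions of the items into $k$ bundles. The choice $k=n$ gives the ordinary MMS, which cannot always be guaranteed even for additive valuations [17]. One therefore asks how close to $n$ the number $k$ can be. The answer depends only on how the agents rank bundles, so such guarantees are called *ordinal*.

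For unrestricted monotone valuations no $k$ works, even with two agents. Place $k^2$ goods in a grid, and let one agent need a full row and the other a full column. Budish obtained $k=n+1$ for arbitrary preferences, but only by allowing some goods to be allocated beyond their supply.

Restricting the number of types offers another route. Chen, Wong and Zhang [9] proved by a planar argument that exact MMS allocations exist for two types and additive valuations. They point out that their technique does not readily extend to more types, and they propose studying non-additive valuations over two types. We lift both restrictions and determine the resulting ordinal loss.

### 1.1 Contributions

We prove the following for $d\ge2$ types.

- **Goods.** For arbitrary monotone valuations, a 1-out-of-$(n+d-1)$ MMS allocation exists. For every $n\ge 2$, a 1-out-of-$(n+d-2)$ MMS allocation may not exist (Theorem 1).
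- **Chores.** For arbitrary monotone costs and $n\ge d$, a 1-out-of-$(n-d+1)$ MMS allocation exists. This is optimal for $n\ge 2d-2$ (Theorem 1).
- **Prices and envy.** The guarantee for goods is attained by a partial allocation in which each agent buys a favourite bundle with a nearly equal budget. This allocation is envy-free up to any good (EFX). With $n+d$ in place of $n+d-1$, there is an ex-ante envy-free lottery over such allocations (Theorem 3).
- **Subadditive agents.** A $2$-MMS allocation of chores exists if $n\ge 2d-2$. A $1/2$-MMS allocation of goods exists if $d=2$ or $n\ge(48d)^{13d^2}$. For $n\ge2$, both factors are optimal in these ranges (Theorem 4).

None of these bounds depends on the number of items or on the sizes of the desired bundles. The first result also says that, among $n\ge d$ agents, any prescribed $n-d+1$ can receive their full MMS of goods. For two types, we recover Budish's $n+1$ with no excess allocation.

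The main tool is a selection theorem for nonnegative vectors (Theorem 2), which treats goods and chores together and allows unequal entitlements. We outline it in Section 3 and prove it in Section 4. Section 5 contains the extensions.

**Closest work.** The approximate equilibria of Budish [8], and the random-budget equilibria of Nguyen, Teytelboym and Vardi [21], allow arbitrary preferences but may exceed the supply. One can lower the supply in advance, but the share is then measured against the lowered supply, and may collapse if a type is scarce. Other results for monotone valuations duplicate goods or discard chores [1, 5]. We know of no earlier bound of the form $n+f(d)$ for exactly feasible allocations under arbitrary monotone valuations.

### 1.2 Further related work

**Few types of items.** EFX allocations exist for two types of additive goods [15] or chores [3]. Zhang [22] proved that exact MMS allocations exist for personalized bivalued goods and for personalized bivalued chores.

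**Additive valuations.** For goods with any number of types, the ordinal guarantee was improved from $4\lceil n/3\rceil$ [2] to $n+O(\sqrt{n\log n})$ [11], and then to $n+O(\log^2n)$ [12]. No bound of the form $n+O(1)$ holds [23]. Our bound is thus stronger even for additive valuations when $d=o(\log^2 n)$. The optimal multiplicative guarantee for additive agents tends to $1$ as $n$ grows [13, 19].

**Subadditive valuations.** For goods, no factor above $1/2$ is possible [14], and $1/2$ is attainable for up to four agents [10]. To our knowledge, whether it is always attainable is open. For chores with unrestricted types, no constant factor is possible [18].

## 2 Preliminaries

Let $a\in\mathbb Z_{>0}^d$ be the supply, so that $m=\sum_ja_j$. We assume $d\ge2$ and write

$$\theta:=1-1/d.$$

Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. A *bundle* is an integer vector $x$ with $0\le x\le a$. Bundles $x_1,\dots,x_n$ form an *allocation* if $\sum_i x_i=a$, and a *partial allocation* if $\sum_i x_i\le a$.

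For goods, agent $i$ has a nondecreasing valuation $v_i$ on bundles. For chores, she has a nondecreasing cost $c_i$. Both vanish at $0$. A function $f$ is *subadditive* if $f(x+y)\le f(x)+f(y)$ whenever $x+y\le a$.

**Maximin share.** For chores, $\mathrm{MMS}^k_i$ is the minimum, over partitions into $k$ bundles, of the largest cost of a bundle. In either setting, an optimal partition is called a *$k$-maximin partition*.

An allocation is *1-out-of-$k$ MMS* if every agent has $v_i(x_i)\ge\mathrm{MMS}_i^k$ (goods) or $c_i(x_i)\le \mathrm{MMS}_i^k$ (chores). It is *$\alpha$-MMS* if the same holds with $\alpha\,\mathrm{MMS}_i^n$ on the right. A partial allocation of goods is *EFX* if $v_i(x_i)\ge v_i(y)$ whenever $y$ is another agent's bundle with one item removed.

## 3 Technique overview

**Geometric formulation.** Let $A_i$ be the set of bundles in a $k$-maximin partition of agent $i$. For goods, it suffices to choose $x_i\in A_i$ with $\sum_i x_i\le a$, since leftovers can be handed out arbitrarily. For chores, it suffices to have $\sum_i x_i\ge a$, since surplus copies can be deleted.

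As in [9], the starting point is that all the agents' partitions have the same centroid, here $a/k$. We use this fact in its dual form.

**Observation 1.** For every price vector $p\in\mathbb R^d_{>0}$ and every agent $i$,
$$\min_{x\in A_i}p\cdot x\ \le\ \frac{p\cdot a}{k}\ \le\ \max_{x\in A_i}p\cdot x .$$

**Rounding.** If each agent takes a random bundle from her partition, the expected total is $(n/k)a$. We round such fractional choices with the following lemma, proved in Appendix A.

**Lemma 1.** For $i\le n$, let $\lambda_i$ be a probability distribution on a finite set $Z_i\subset\mathbb R^d_{\ge0}$ whose members have $\ell_1$-norm at most $\xi$. Let $y$ be the sum of the means of these distributions.

1. There are $z_i\in Z_i$ with $\sum_iz_i\le y+\theta\xi\mathbf 1$.
2. There are $z_i\in Z_i$ with $\sum_iz_i\ge y-\theta\xi\mathbf 1$.
3. There is a random choice of $z_i\in Z_i$, with marginals $\lambda_i$, such that always $\sum_iz_i\le y+\xi\mathbf 1$.

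In each case we may also require $\|\sum_iz_i\|_1\ge\|y\|_1-d\xi$.

The proof uses the iterated rounding method of Beck and Fiala [6] and Karp et al. [16]. A two-sided version with error $2\xi$ appears in [11], and a similar additive term $d-1$ arises in the subset selection problem of [7]. We need the exact constant $\theta$.

**Choosing the units.** Lemma 1 cannot usefully be applied to the partitions directly. One bundle may contain the entire supply of a type, while the slack is only a $(d-1)/k$ fraction of that supply. The new step is to find prices at which large bundles are not needed and the slack is spread evenly.

For goods, imagine an extra buyer who spends exactly $\theta$ on each type, and hence $d-1$ in total. Every real agent buys a cheapest bundle of her partition. If the whole supply costs $n+d-1$, then Observation 1 shows that each purchased bundle costs at most $1$. Measured in money, the rounding error is then at most $\theta$ per type, which is exactly what the extra buyer holds. We obtain suitable prices by minimizing a logarithmic potential.

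## 4 Ordinal MMS allocation for $d$ types of items

**Theorem 1.** Consider $n$ agents with arbitrary monotone valuations or costs over $d\ge2$ types of items.

- (a) For goods, a 1-out-of-$(n+d-1)$ MMS allocation exists. For every $n\ge2$, some instance has no 1-out-of-$(n+d-2)$ MMS allocation.
- (b) For chores and $n\ge d$, a 1-out-of-$(n-d+1)$ MMS allocation exists. For every $n\ge2d-2$, some instance has no 1-out-of-$(n-d+2)$ MMS allocation.

Given the corresponding maximin partitions, the allocations can be computed in time polynomial in $n$ and $m$. For fixed $d$, value queries suffice.

We deduce existence from a weighted statement, in which the vectors need not be integral.

**Theorem 2.** Let $d\ge2$ and $a\in\mathbb R^d_{>0}$. Let $A_1,\dots,A_n\subset\mathbb R_{\ge0}^d$ be finite and nonempty. Let $w_1,\dots,w_n>0$ have sum $W$ and maximum $w$.

- (a) Suppose that $\min_{x\in A_i}p\cdot x\le w_i\,p\cdot a$ for all $i$ and all $p\in\mathbb R^d_{>0}$. If $W+(d-1)w\le1$, there are $x_i\in A_i$ with $\sum_ix_i\le a$.
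- (b) Suppose that $\max_{x\in A_i}p\cdot x\ge w_i\,p\cdot a$ for all $i$ and all $p\in\mathbb R^d_{>0}$. If $W-(d-1)w\ge1$, there are $x_i\in A_i$ with $\sum_ix_i\ge a$.

The bundles that meet an agent's AnyPrice share [4] at entitlement $w_i$ satisfy the price condition by definition. Theorem 2 therefore gives every monotone agent her full AnyPrice share under the stated condition on the entitlements.

*Proof of Theorem 2.* Rescale the coordinates so that $a=\mathbf 1$, and write $|p|:=\sum_jp_j$. In case (a), if $0\in A_i$, choose $x_i=0$ and delete agent $i$. This preserves the hypotheses, and we are done if no agent remains.

In case (a), set $\varepsilon:=-1$ and $h_i(p):=\min_{x\in A_i}p\cdot x$. In case (b), set $\varepsilon:=1$ and $h_i(p):=\max_{x\in A_i}p\cdot x$. In both cases $h_i(p)>0$ for positive $p$, and

$$\sigma:=\frac{\varepsilon(W-1)}{d}\ \ge\ \theta w>0 .$$

**The potential.** For $p\in\mathbb R^d_{>0}$, define

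$$F(p):=\sum_i \varepsilon w_i\log\frac{h_i(p)}{w_i|p|}+\sigma\sum_j\log\frac{|p|}{p_j}.$$

Every term is nonnegative, those of the first sum by the price condition. The function $F$ is continuous and invariant under scaling, and it tends to infinity as $\min_j p_j/|p|\to0$. Hence it has a positive minimizer with $|p|=1$.

Since $\sigma d-\varepsilon W=-\varepsilon$, we can also write

$$F(p)=\varepsilon\sum_iw_i\log h_i(p)-\varepsilon\log|p|-\sigma\sum_j\log p_j+\text{const}.$$

**Changing the prices.** Fix any positive $p$ with $|p|=1$. For a nonzero $x\ge0$, let $s(x)$ record how its price is split among the types, and define a target vector $q$:

$$s_j(x):=\frac{p_jx_j}{p\cdot x},\qquad q:=p+\varepsilon\sigma\mathbf 1 .$$

Take $u$ with $\|u\|_\infty\le1$ and $0<t\le1/2$. Put $p'_j:=p_j(1+tu_j)$, and let $x_i\in A_i$ attain $h_i(p')$. Then

$$h_i(p')=(p\cdot x_i)\bigl(1+t\,u\cdot s(x_i)\bigr),\qquad \varepsilon\log(p\cdot x_i)\le\varepsilon\log h_i(p),\qquad |p'|=1+t\,u\cdot p.$$

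Using $|\log(1+r)-r|\le r^2$ for $|r|\le1/2$, we obtain

$$F(p')-F(p)\ \le\ t\,\varepsilon u\cdot\Bigl(\sum_iw_is(x_i)-q\Bigr)+t^2(W+1+\sigma d).\tag{1}$$

**The fractional solution.** Now let $p$ be the minimizer. Let $B_i\subseteq A_i$ consist of the vectors attaining $h_i(p)$, and put

$$Y:=\sum_iw_i\operatorname{conv}\{s(x):x\in B_i\}.$$

We claim that $q\in Y$. Otherwise, separation gives $u$ with $\|u\|_\infty\le1$ and $\gamma>0$ such that $\varepsilon u\cdot(y-q)\le-\gamma$ for all $y\in Y$. As $A_i$ is finite, every vector attaining $h_i(p')$ lies in $B_i$ when $t$ is small. For small $t$, inequality (1) then gives $F(p')<F(p)$, a contradiction.

Thus Lemma 1 applies with $Z_i=\{w_is(x):x\in B_i\}$, $y=q$ and $\xi=w$.

**Case (a).** Part 1 of the lemma gives $x_i\in B_i$ with
$$\sum_iw_is_j(x_i)\le p_j-\sigma+\theta w\le p_j\quad\text{for all }j.$$
Since $p\cdot x_i=h_i(p)\le w_i$, we have $w_is_j(x_i)\ge p_jx_{ij}$. Dividing by $p_j$ gives $\sum_ix_{ij}\le1$.

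**Case (b).** Part 2 gives $x_i\in B_i$ with
$$\sum_iw_is_j(x_i)\ge p_j+\sigma-\theta w\ge p_j\quad\text{for all }j.$$
Now $p\cdot x_i\ge w_i$, so $w_is_j(x_i)\le p_jx_{ij}$. Hence $\sum_ix_{ij}\ge1$. ∎

*Proof of Theorem 1.* Take $k=n+d-1$ for goods and $k=n-d+1$ for chores. By Observation 1, Theorem 2 applies to the $k$-maximin partitions with $w_i=1/k$. This proves existence.

Both lower bounds use the monotone subadditive functions
$$f(x):=\max_jx_j,\qquad g(x):=|\{j:x_j>0\}|.$$

**Lower bound for goods.** Let $k=n+d-2$. There are $k$ items of each type $j<d$, and $k(n-1)$ items of type $d$.

One agent has valuation $g$. Her 1-out-of-$k$ share is $d$, so she needs an item of every type. The other $n-1$ agents have valuation $f$. The supply splits into $(d-1)+(n-1)=k$ single-type bundles of size $k$, so each of them needs at least $k$ items of some type.

Once the first agent is served, fewer than $k$ items remain of each type $j<d$, and fewer than $k(n-1)$ remain of type $d$. At most $n-2$ other agents can then be served.

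**Lower bound for chores.** Let $k=n-d+2$, so that $k\ge d$. There are $k$ chores of each type. Let $k-1$ agents have cost $f$, and let the other $d-1$ have cost $g$. Every 1-out-of-$k$ share equals $1$: the first group splits each type evenly, and the second puts each type in its own bundle.

Suppose that no agent has cost above $1$. Then some type is untouched by the second group. The first group takes at most $k-1$ of its $k$ chores, a contradiction.

**Time complexity.** An approximately stationary price vector suffices, because an error of less than one item disappears by integrality. Appendix B finds such a vector in time polynomial in $n$ and $m$. For fixed $d$, the maximin partitions can be computed by dynamic programming over the at most $(m+1)^d$ bundles. ∎

## 5 Extension to markets and subadditive agents

### 5.1 Prices and envy

The extra buyer can also be placed in a market where the agents buy their favourite bundles. We use nearly equal budgets as in [8], and randomize them as in [21] to make demand continuous.

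**Theorem 3.** Consider goods of $d\ge2$ types and arbitrary monotone valuations. Let $0<\beta\le\frac1{5m(n+1)}$. There are positive prices $p$, budgets $b_i\in[1,1+\beta]$ and a partial allocation $(x_i)$ such that:

1. each $x_i$ maximizes $v_i$ among the bundles of price at most $b_i$;
2. the unallocated items have total price at most $2d$;
3. the partial allocation is EFX, and $v_i(x_i)\ge\mathrm{MMS}_i^{n+d-1}$ for all $i$.

With $2d+1$ and $n+d$ in place of $2d$ and $n+d-1$, there is a lottery over such outcomes in which, for every agent, the value of her own bundle stochastically dominates her value for any other agent's bundle.

*Proof.* Put $k:=n+d\theta$ and $\tau:=\theta-n\beta/d$, so that $\tau\ge1/4$. Break each agent's ties by a fixed order, and let $x_i(p,b)$ be her favourite bundle of price at most $b$. For $b$ uniform on $[1,1+\beta]$, define
$$D(p):=\sum_i\mathbb E\,x_i(p,b).$$
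This function is continuous. Indeed, $x_i(p,b)\ne x_i(p',b)$ only if $b$ lies between $p\cdot x$ and $p'\cdot x$ for one of the finitely many bundles $x$.

*Prices.* Define $T(p)_j:=(p_jD_j(p)+\tau)/a_j$. Then $T(p)\cdot a\le n(1+\beta)+d\tau=k$, so $T$ maps the simplex $\{p\ge0:p\cdot a\le k\}$ into itself. Brouwer's theorem gives $p$ with
$$p_ja_j=p_jD_j(p)+\tau\quad\text{for all }j,\qquad p\cdot a\le k .$$
In particular, $p_j\ge\frac1{4m}>(n+1)\beta$ for every $j$.

*Allocation.* Apply part 1 of Lemma 1, with $\xi=1+\beta$, to the vectors $(p_jx_j)_{j\le d}$, where $x$ is distributed as $x_i(p,b)$. We obtain bundles $x_i=x_i(p,b_i)$ with
$$p_j\sum_ix_{ij}\ \le\ p_ja_j-\tau+\theta(1+\beta)\ \le\ p_ja_j+(n+1)\beta\ <\ p_j(a_j+1).$$
By integrality, $\sum_ix_i\le a$.

*Correctness.* Property 1 holds by construction. By the last assertion of Lemma 1, the unallocated items cost at most $d\tau+d(1+\beta)\le d\theta+d+1=2d$.

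Since $p\cdot a\le k$, some bundle in each agent's $k$-maximin partition costs at most $1$. She can afford it, which gives the share guarantee. Removing any item from an allocated bundle leaves a price of at most $1+\beta-\frac1{4m}<1$. Every agent can afford the result, which gives EFX.

*The lottery.* Repeat the argument with $1$ in place of $\theta$, using part 3 of Lemma 1. Agent $i$'s bundle is then distributed as $x_i(p,b)$. Stochastic dominance follows because $v_i(x_i(p,b))\ge v_i(x_\ell(p,b))$ for every $b$ and every agent $\ell$. ∎

Envy-cycle elimination [20] extends this partial allocation to a complete one that is envy-free up to one good, without lowering any agent's value. The optimal ordinal guarantee for goods is therefore also compatible with that property.

### 5.2 Subadditive agents

**Theorem 4.** Consider $n\ge2$ agents with monotone subadditive valuations or costs over $d\ge2$ types.

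- (a) For chores, a $2$-MMS allocation exists if $n\ge2d-2$.
- (b) For goods, a $1/2$-MMS allocation exists if $d=2$ or $n\ge(48d)^{13d^2}$.

For each such pair $(n,d)$, the factor cannot be improved.

For goods, write $\mu_i:=\mathrm{MMS}_i^n$. A bundle is *acceptable* to agent $i$ if it is worth at least $\mu_i/2$ to her. An item is *large* for her if it is acceptable on its own.

**Lemma 2.** Suppose that $v_i(x)\ge\mu_i$ and that $x$ contains no item large for $i$. Then deleting any one item from $x$ leaves an acceptable bundle. Moreover, for all positive prices $p$, the bundle $x$ contains an acceptable bundle of price at most $\frac23\,p\cdot x$.

*Proof.* The first claim follows from subadditivity. For the second, we may assume $x\neq0$. If some item carries at least a third of the price, delete it. Otherwise, collect items until their price first reaches a third of the total. This splits $x$ into two parts, each of price at most $\frac23\,p\cdot x$. By subadditivity, one of them is acceptable. ∎

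*Proof of Theorem 4.*

**Chores.** Since $n\le2(n-d+1)$, merging bundles in pairs shows that $\mathrm{MMS}_i^{n-d+1}\le2\,\mathrm{MMS}_i^n$. Now apply Theorem 1(b). In the lower-bound instance of that theorem, every $\mathrm{MMS}_i^n$ equals $1$, and every allocation gives some agent a cost of at least $2$.

**Goods with $d=2$.** While some agent has a large item available, give her one and remove her. Suppose that $n'$ agents remain. Each removed item spoils at most one bundle of a maximin partition. Hence each remaining agent still has $n'$ disjoint bundles worth at least $\mu_i$.

If $n'\le1$, we are done. Otherwise, let $A_i$ consist of the acceptable bundles within the remaining supply. By Lemma 2, the price condition of Theorem 2(a) holds with $w_i=\frac{2}{3n'}$. (An exhausted type may be given a nominal supply of $1/2$.) Since $W+w=\frac23(1+\frac1{n'})\le1$, the theorem applies.

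**Goods with large $n$.** This case is proved in Appendix C.

**Optimality for goods.** Take the lower-bound instance of Theorem 1(a) with two types, in which $k=n$. Give value $2$ to the bundles that meet an agent's share, and value $1$ to all other nonempty bundles. These valuations are monotone and subadditive. Every MMS is $2$, and some agent always receives at most $1$. For $d>2$, add types that no agent values. ∎

## 6 Discussion

Under arbitrary monotone valuations, each type of good beyond the first costs exactly one bundle in the maximin benchmark. The same holds for chores when $n\ge2d-2$. We have not determined the optimal bound for chores with fewer agents.

Theorem 3 relies on a fixed point, and we do not know whether its allocation can be computed efficiently. Our argument also does not cover mixtures of goods and chores. With prices of both signs, a bundle of small net price can be large in every coordinate, so the rounding error is no longer controlled. Finally, removing the lower bound on $n$ from Theorem 4(b) for all $d$ would settle the $1/2$-MMS question for subadditive goods in general.

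## Appendix A: The rounding lemma

*Proof of Lemma 1.* We modify the distributions without ever enlarging their supports. Let $\bar y$ be the current sum of their means. We also keep a set $J$ of *active* coordinates, initially all $d$. Put
$$r:=|J|,\qquad e:=\sum_i\bigl(|\operatorname{supp}\lambda_i|-1\bigr).$$
The perturbations of the weights that stay on the current supports and sum to zero for each $i$ form a space of dimension $e$. While $r\ge1$, apply the first of the following steps that fits.

**Step 1: $e>r$.** Some nonzero perturbation preserves every active coordinate of $\bar y$. Move along it, in one of the two directions, until a weight vanishes. For part 3, choose the direction at random so that the expected change is zero. For parts 1 and 2, either direction will do.

**Step 2: $e=r$, in parts 1 and 2 only.** Fix $j\in J$. Some nonzero perturbation preserves the other $r-1$ active coordinates. Choose its sign so that $\bar y_j$ does not increase (part 1) or does not decrease (part 2). Move until a weight vanishes.

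**Step 3: otherwise.** Here $e/r\le1-1/r\le\theta$ in parts 1 and 2, and $e/r\le1$ in part 3. Define
$$U_j:=\sum_i\sum_{z\in\operatorname{supp}\lambda_i}(1-\lambda_i(z))z_j,\qquad L_j:=\sum_{i:\,|\operatorname{supp}\lambda_i|\ge2}\ \sum_z\lambda_i(z)z_j .$$
For every selection from the current supports, the $j$-th coordinate of the sum lies in $[\bar y_j-L_j,\ \bar y_j+U_j]$. Also, $\sum_jU_j\le e\xi$ and $\sum_jL_j\le e\xi$. We can therefore deactivate a coordinate $j\in J$ with $U_j\le e\xi/r$ (parts 1 and 3) or $L_j\le e\xi/r$ (part 2).

Each step lowers $e$ or $r$, so the procedure stops. We then draw each $z_i$ from its final distribution. In parts 1 and 2, any point of the final support will do.

While $j$ is active, we have $\bar y_j\le y_j$ in part 1, $\bar y_j\ge y_j$ in part 2, and $\bar y_j=y_j$ in part 3. Together with Step 3, this gives the three bounds. In part 3, the weights form a martingale, so the marginals are preserved.

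Finally, only Step 1 is used until $e\le d$. At that moment $\bar y=y$, and all but at most $d$ of the distributions are point masses. Each of the others contributes at most $\xi$ to $\|y\|_1$. This proves the last assertion. ∎

## Appendix B: Running time

We use the notation of the proof of Theorem 2, with $w_i=1/k$ and the bundles rescaled into $[0,1]^d$. Then $\sigma\ge\frac1{2k}$ and $W+1+\sigma d=2\max(W,1)\le2n$. Set
$$\eta:=\frac1{40mnk},\qquad t:=\frac\eta{4n}.$$

Start from uniform prices. At prices $p$ with $|p|=1$, let $B_i^\eta$ consist of the members of $A_i$ whose price is within a factor $1+\eta$ of $h_i(p)$. Define $Y^\eta$ like $Y$, using these sets. Compute the $\ell_\infty$-distance from $q$ to $Y^\eta$ by linear programming.

**Case 1: the distance exceeds $\eta$.** Duality gives $u$ with $\|u\|_1\le1$ and $\varepsilon u\cdot(y-q)\le-\eta$ for all $y\in Y^\eta$. Round the entries of $u$ toward zero to multiples of $\eta/(8n)$. Since $\|y-q\|_1\le2n$, the inequality persists with $-3\eta/4$ on the right.

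Move to $p'_j=p_j(1+tu_j)$ and renormalize. As $\frac{1+t}{1-t}\le1+\eta$, every bundle attaining $h_i(p')$ lies in $B_i^\eta$. By (1), the potential falls by at least
$$\tfrac34\eta t-2nt^2=\frac{\eta^2}{16n}.$$
The potential is nonnegative. It starts at $O(n\log(mn))$, since at uniform prices every nonzero bundle costs between $\frac1{dm}$ and $1$. Hence this case occurs polynomially often. The unnormalized prices are products of polynomially many short rationals.

**Case 2: some $y\in Y^\eta$ has $\|y-q\|_\infty\le\eta$.** We first bound the prices from below.

- For goods, $y_j\ge0$ gives $p_j\ge\sigma-\eta\ge\frac1{4k}$.
- For chores, $y_j\ge\sigma-\eta\ge\frac1{4k}$. Every $x\in B_i^\eta$ satisfies $w_is_j(x)\le(1+\eta)p_jx_j\le2p_j$, so $p_j\ge\frac1{8nk}$.

In both settings $\eta/p_j\le\frac1{5m}$. Now round $y$ by Lemma 1, as in the proof of Theorem 2. For goods and chores respectively, we obtain
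$$\sum_ix_{ij}\le(1+\eta)\Bigl(1+\frac\eta{p_j}\Bigr)<1+\frac1m,\qquad\qquad \sum_ix_{ij}\ge\frac{1-\eta/p_j}{1+\eta}>1-\frac1m.$$
In the original units, any violation of a supply constraint is less than one item. By integrality, there is none.

The rounding makes polynomially many moves. Each applies to the weights a linear map computed from the input vectors alone, so bit lengths remain polynomial. ∎

## Appendix C: Subadditive goods with many agents

We complete the proof of Theorem 4(b), assuming $n\ge(48d)^{13d^2}$. Regard the items as individual objects and fix an $n$-maximin partition for each agent. Let $r_i$ be the number of bundles in agent $i$'s partition that contain no item large for her.

**Case 1: $\sum_ir_i\ge3dn$.** Fix positive prices $p$, and let $h$ be the lowest price of a bundle acceptable to agent $i$. Each of her bundles costs at least $h$. By Lemma 2, $r_i$ of them cost at least $3h/2$. The price condition of Theorem 2(a) therefore holds with
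$$w_i=\frac1{n+r_i/2}\le\frac1n-\frac{r_i}{3n^2}.$$
Then $W\le1-d/n$ and $w\le1/n$, so the theorem gives the allocation.

**Case 2: $\sum_ir_i<3dn$.** Call agent $i$ *flexible* if $r_i\ge n/2$, and *rigid* if $r_i<12d$. Fewer than $6d$ agents are flexible, and fewer than $n/4$ are not rigid. A non-flexible agent has more than $n/2$ large items, and a rigid agent has more than $n-12d$.

Take a maximum matching of the non-flexible agents to items that are large for them. Let $t$ be the number of these agents left unmatched. Extend the matching greedily until no unmatched flexible agent has an unmatched large item. Let $R$ be the vector of unmatched items. At most $n-t$ items are matched, so every agent has $t$ bundles of her partition intact within $R$.

*Unmatched flexible agents.* All the large items of such an agent $i$ are matched. Hence her $r_i$ bundles without a large item contain at most $r_i$ matched items in total. At least $r_i/2\ge n/4$ of them contain at most one. By Lemma 2, she has at least $n/4$ disjoint acceptable bundles within $R$.

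Averaging $\sum_{j:R_j>0}x_j/R_j$ over these bundles shows that one of them satisfies $x\le\frac{4d}nR$. Assign it to her. Together, these agents use at most $\frac{24d^2}{n}R_j\le R_j/4$ items of type $j$. They use none if $R_j\le48d$, since then $\frac{4d}{n}R_j<1$. If $t=0$, we are done.

*Choosing $t$ similar agents.* Suppose $t\ge1$. In the maximum matching, let $S$ consist of the unmatched non-flexible agents and all agents reachable from them by alternating paths. Let $L$ be the set of items that are large for some agent of $S$. Since the matching is maximum, $L$ is matched into $S$ and $|L|=|S|-t$.

We have $|S|\ge|L|>n/2$, so $S$ contains more than $n/4$ rigid agents. In particular, $|L|>n-12d$ and hence $t<12d$.

For each rigid agent in $S$, list $t$ intact bundles $x^1,\dots,x^t$. Her *signature* consists of her set of large types and the integers $\lfloor4t\,x^\ell_j/R_j\rfloor$, for $\ell\le t$ and $R_j>0$. There are at most $2^d(48d)^{12d^2}$ signatures. By the bound on $n$, some set $C\subseteq S$ of $12d$ rigid agents shares a signature. Choose $U=\{i_1,\dots,i_t\}\subseteq C$.

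*Serving $U$.* Let $x$ be the $\ell$-th listed bundle of agent $i_\ell$. Give her the bundle $x'$ with $x'_j=x_j$ if $R_j\le4t$, and $x'_j=\lceil x_j/2\rceil$ otherwise. Since $x-x'\le x'$, monotonicity and subadditivity make $x'$ acceptable. We check the supply of each type $j$.

- If $R_j\le4t$, the signature determines the $j$-th coordinates of the listed bundles. Thus $U$ uses at most $R_j$ items, and the unmatched flexible agents use none.
- If $R_j>4t$, the signature determines these coordinates to within $R_j/(4t)$. Before halving, the chosen bundles therefore contain at most $5R_j/4$ items. After halving, they contain at most $5R_j/8+t/2\le3R_j/4$.

So $R$ suffices for both $U$ and the unmatched flexible agents.

*Serving everyone else.* Matched agents outside $S$ keep their items, which lie outside $L$. It remains to match $S\setminus U$ into $L$. For nonempty $Q\subseteq S\setminus U$, let $\Gamma(Q)\subseteq L$ be the set of items large for some member of $Q$. We verify Hall's condition.

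- If $Q$ has no rigid agent, then $|Q|<n/4<|\Gamma(Q)|$.
- If $Q$ has a rigid agent and $|Q|\le n-12d$, that agent alone has more than $|Q|$ large items.
- If $|Q|>n-12d$, then $Q$ meets $C$, so $\Gamma(Q)=\Gamma(Q\cup U)$. The maximum matching misses at most $t$ agents of $Q\cup U$. Hence $|\Gamma(Q)|\ge|Q\cup U|-t=|Q|$.

Every agent now has an acceptable bundle, and the leftover goods may be handed out arbitrarily. ∎
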